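\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}[1]{(\mathrm{M}_{#1})}

\title{A Short Proof of the Graphical Derivative Characterization\\
of Strong Local Maximal Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Garrido's theorem, which characterizes strong local
maximal monotonicity in Hilbert spaces by means of graphical derivatives. All
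of its equivalences, with the exact modulus, are derived from Minty's theorem
and the fundamental theorem of calculus. No perturbation theorem or inverse
mapping theorem is needed.

\medskip\noindent
\textbf{Keywords} Local maximal monotonicity $\cdot$ Graphical derivative
$\cdot$ Strong metric regularity $\cdot$ Minty's theorem

\smallskip\noindent
\textbf{Mathematics Subject Classification} 47H05 $\cdot$ 49J52 $\cdot$ 49J53
\end{abstract}

\section{Introduction}

Many arguments in optimization need an operator to be maximal monotone only
near one point of its graph. This happens in the study of tilt stability
\cite{PR}, of the local convergence of proximal methods \cite{Pen}, and of
variational convexity \cite{Roc}.

It is useful to have tests for this property in terms of generalized
derivatives. Garrido \cite[Theorem 3.2]{Gar} proved that a mapping $F$ on a
Hilbert space is strongly locally maximal monotone with modulus $\kappa$
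exactly when its graphical derivatives near the reference point are
$\kappa$-lower-definite and $F$ is either locally maximal hypomonotone or
strongly metrically regular. In finite dimensions he added a criterion based on
the strict graphical derivative. His proof, the only one we know of, passes to
$F+\gamma\Id$, bounds its modulus of metric regularity, and returns to $F$ by
the perturbation theorem for strong metric regularity \cite[5F.1]{DR}. It also
quotes three results on local maximality
\cite[Proposition 6.7, Lemma 6.8, Corollary 8.9]{Mor}, an inverse mapping
theorem \cite[4D.1]{DR}, and a chain rule for graphical derivatives.

Our purpose is to prove the whole theorem from two classical facts on which the
original proof also rests: Minty's theorem and the fundamental theorem of
calculus for Lipschitz curves. We compare the assertions with a single
property, namely that $F$ agrees near the reference point with a
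\emph{globally} maximal $\kappa$-monotone mapping. Adding or subtracting
$\gamma\Id$ merely changes the modulus in this property, so the return from
$F+\gamma\Id$ to $F$ is immediate. The property is also easy to reach, because
a strongly monotone graph that already has a point over every $y$ in a ball
gains no further points over that ball when it is extended.

Related criteria were obtained with coderivatives in \cite[Theorem 3.4]{MN} and
\cite[Theorem 6.3]{KKMP}, and with graphical derivatives of subdifferentials in
\cite{CHN,Gfr}. Several ingredients of our proof are borrowed. Local agreement
with a maximal monotone mapping is Pennanen's notion of local maximality
\cite{Pen}; its equivalence with the usual notion is studied in
\cite[Sections 3 and 4]{KKMP}. Lemma~\ref{lem:max} is accordingly known, and
its proof follows \cite[Lemma 3.3]{MN} and Minty's continuity argument (see
also \cite[Proposition 2.9]{Gar}). The integration along a segment comes from
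\cite[Lemma 3.1]{Gar}, and the compactness argument in finite dimensions is the
usual one for strict derivatives. Our contribution is the shift and extension
step of Lemma~\ref{lem:key}, which gives both Hilbert space criteria at once
and removes the perturbation argument.

Section~2 contains the definitions, the two classical facts and a lemma on
maximality. Section~3 proves the theorem and shows by an example that its last
assertion needs finite dimensions. Section~4 compares the two proofs.

\section{Preliminaries and Auxiliary Results}

Let $\Hs$ be a real Hilbert space, and write
$\gph F=\{(x,y):y\in F(x)\}$ for $F\colon\Hs\tto\Hs$. Given $\sigma\in\R$, a
set $A\subset\Hs\times\Hs$ is \emph{$\sigma$-monotone} if
\begin{equation}\label{eq:mon}
\langle x-x',y-y'\rangle\ge\sigma\|x-x'\|^2
\quad\text{for all }(x,y),(x',y')\in A.
\end{equation}
A mapping is \emph{monotone} if its graph is $0$-monotone, and \emph{maximal
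monotone} if, in addition, it has no proper monotone extension. We call $T$
\emph{maximal $\sigma$-monotone} if $T-\sigma\Id$ is maximal monotone.

\begin{definition}
Fix $F\colon\Hs\tto\Hs$ and a point $(\bar x,\bar y)$ of its graph.
\begin{enumerate}
\item[1)] For $\sigma\ge0$, $F$ is \emph{locally maximal $\sigma$-monotone} at
$(\bar x,\bar y)$ if this point has a neighborhood $U\times V$ such that
$A=\gph F\cap(U\times V)$ is $\sigma$-monotone and $\gph S\cap(U\times V)=A$
for every monotone $S$ whose graph contains $A$. For $\sigma=0$ this is
\emph{local maximal monotonicity}, and for $\sigma>0$ it is \emph{strong local
maximal monotonicity with modulus $\sigma$} (see \cite[Definition 3.1]{MN}).
\item[2)] $F$ is \emph{locally maximal hypomonotone} at $(\bar x,\bar y)$ if,
for some $\rho>0$, the mapping $F+\rho\Id$ is locally maximal monotone at
$(\bar x,\bar y+\rho\bar x)$.
\item[3)] $F$ is \emph{strongly metrically regular} at $(\bar x,\bar y)$ if,
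for some neighborhood $U\times V$ of this point and some Lipschitz function
$\vartheta\colon V\to U$,
\begin{equation}\label{eq:smr}
\gph F\cap(U\times V)=\{(\vartheta(y),y):y\in V\}.
\end{equation}
This identity persists when $V$ is shrunk.
\end{enumerate}
\end{definition}

The \emph{strict graphical derivative} of $F$ at $(x,y)\in\gph F$ is defined as
follows: $v\in D_*F(x,y)(u)$ if there are $p_k,q_k\in\gph F$ and $s_k>0$ with
\begin{equation}\label{eq:der}
s_k\to0,\qquad p_k\to(x,y),\qquad (q_k-p_k)/s_k\to(u,v),
\end{equation}
where convergence is in norm. Requiring $p_k=(x,y)$ for all $k$ gives the
\emph{graphical derivative} $DF(x,y)$, so $DF(x,y)(u)\subset D_*F(x,y)(u)$. We
call $DF$ \emph{$\kappa$-lower-definite around $(\bar x,\bar y)$} if, for all
$(x,y)\in\gph F$ near that point,
\[
v\in DF(x,y)(u)\ \Longrightarrow\ \langle u,v\rangle\ge\kappa\|u\|^2,
\]
and likewise for $D_*F$. Finally, $\bar x\in\liminf_{y\to\bar y}F^{-1}(y)$
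means that each neighborhood of $\bar x$ meets $F^{-1}(y)$ for all $y$ close
enough to $\bar y$.

The next two propositions contain everything that we take from the literature.
For the first, see \cite[Theorem 2.2.17]{GP}.

\begin{proposition}\label{prop:ftc}
A Lipschitz curve $x\colon[0,1]\to\Hs$ is differentiable in norm almost
everywhere, and $x(1)-x(0)=\int_0^1\dot x(t)\,dt$.
\end{proposition}

\begin{proposition}[Minty]\label{prop:minty}
Every nonempty $\sigma$-monotone set lies in the graph of a maximal
$\sigma$-monotone mapping. If $T$ is maximal $\sigma$-monotone with $\sigma>0$,
then $T^{-1}$ is a single-valued Lipschitz function defined on all of $\Hs$.
\end{proposition}

\begin{proof}
After the substitution $(x,y)\mapsto(x,y-\sigma x)$, the first statement is the
existence of maximal monotone extensions, given by Zorn's lemma
\cite[Theorem 20.21]{BC}. Minty's theorem (\cite{Min}, \cite[Theorem 21.1]{BC})
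says that $\Id+R$ is onto whenever $R$ is maximal monotone. Taking
$R=\sigma^{-1}(T-\sigma\Id)$ shows that $T$ is onto, and \eqref{eq:mon} gives
$\sigma\|x-x'\|\le\|y-y'\|$ on $\gph T$.
\end{proof}

All the notions above are invariant under translation of the graph. From now on
we therefore take $(\bar x,\bar y)=(0,0)\in\gph F$, and local properties refer
to the origin, which is then also the reference point of every $F+\gamma\Id$.
For $\sigma\in\R$, consider the property
\begin{center}
$\M{\sigma}$\quad near the origin, $\gph F$ coincides with the graph of a
maximal $\sigma$-monotone mapping.
\end{center}
Since $(x,y)\mapsto(x,y+\gamma x)$ is a homeomorphism fixing the origin, for
every $\gamma\in\R$ we have
\begin{equation}\label{eq:shift}
F\text{ has }\M{\sigma}\iff F+\gamma\Id\text{ has }\M{\sigma+\gamma}.
\end{equation}

\begin{lemma}\label{lem:max}
Let $\sigma\ge0$.
\begin{enumerate}
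\item[(i)] If $F$ is locally maximal $\sigma$-monotone, then it has
$\M{\sigma}$.
\item[(ii)] If $F$ has $\M{\sigma}$ and $\sigma>0$, then $F$ is strongly
metrically regular and locally maximal $\sigma$-monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $U\times V$ as in the definition, extend $\gph F\cap(U\times V)$ to
the graph of a maximal $\sigma$-monotone mapping. The extension is monotone, so
it adds no point in $U\times V$.

(ii) Let $T$ be the mapping given by $\M{\sigma}$. By
Proposition~\ref{prop:minty}, $\vartheta=T^{-1}$ is Lipschitz on $\Hs$, and
$\vartheta(0)=0$. Choose open balls $U,V$ centered at $0$ such that $\gph F$
and $\gph T$ agree in $U\times V$ and $\vartheta(V)\subset U$. Then
\eqref{eq:smr} holds, and the set appearing there is $\sigma$-monotone. Let $S$
be a monotone mapping whose graph contains this set, let
$(x,y)\in\gph S\cap(U\times V)$, and put $e=x-\vartheta(y)$. For small $t>0$ we
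have $y+te\in V$, so the monotonicity of $S$ gives
$\langle\vartheta(y+te)-x,e\rangle\ge0$. Letting $t\to0$ yields
$-\|e\|^2\ge0$. Thus $x=\vartheta(y)$, and $(x,y)\in\gph F$.
\end{proof}

\section{Characterization of Strong Local Maximal Monotonicity}

One lemma accounts for both criteria in Hilbert space. The shift $\gamma$ will
be zero for one of them and positive for the other.

\begin{lemma}\label{lem:key}
Let $\kappa>0$ and $\gamma\ge0$. If $DF$ is $\kappa$-lower-definite around the
origin and $F+\gamma\Id$ is strongly metrically regular, then $F$ has
$\M{\kappa}$.
\end{lemma}

\begin{proof}
Put $\sigma=\kappa+\gamma$ and, as in \eqref{eq:smr}, write
\[
A:=\gph(F+\gamma\Id)\cap(U\times V)=\{(\vartheta(z),z):z\in V\}.
\]
The points $p(z)=(\vartheta(z),z-\gamma\vartheta(z))$ lie in $\gph F$ and tend
to the origin as $z\to0$. Hence we may take $V$ to be a ball so small that $DF$
is $\kappa$-lower-definite at all of them.

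Let $z,z+h\in V$ and $x(t)=\vartheta(z+th)$ for $t\in[0,1]$. The curve
$t\mapsto p(z+th)$ runs in $\gph F$. By \eqref{eq:der}, its velocity
$(\dot x(t),h-\gamma\dot x(t))$ belongs to $\gph DF(p(z+th))$ at every
$t\in(0,1)$ where $\dot x(t)$ exists. Lower-definiteness then reads
$\langle\dot x(t),h\rangle\ge\sigma\|\dot x(t)\|^2$. By
Proposition~\ref{prop:ftc} and the Cauchy--Schwarz inequality,
\[
\langle x(1)-x(0),h\rangle\ \ge\ \sigma\int_0^1\|\dot x(t)\|^2\,dt\ \ge\
\sigma\|x(1)-x(0)\|^2 .
\]
Thus $A$ is $\sigma$-monotone.

By Proposition~\ref{prop:minty}, $A\subset\gph T$ for some maximal
$\sigma$-monotone $T$. The inverse $T^{-1}$ is single-valued, so it equals
$\vartheta$ on $V$, that is, $\gph T\cap(U\times V)=A$. Hence $F+\gamma\Id$ has
$\M{\sigma}$, and $F$ has $\M{\kappa}$ by \eqref{eq:shift}.
\end{proof}

We can now prove \cite[Theorem 3.2]{Gar}.

\begin{theorem}[Garrido]\label{thm:main}
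For $F\colon\Hs\tto\Hs$, $(\bar x,\bar y)\in\gph F$ and $\kappa>0$, these three
conditions are equivalent.
\begin{enumerate}
\item[(a)] At $(\bar x,\bar y)$, the mapping $F$ is strongly locally maximal
monotone with modulus $\kappa$.
\item[(b)] $F$ is locally maximal hypomonotone at $(\bar x,\bar y)$, and $DF$
is $\kappa$-lower-definite around this point.
\item[(c)] $F$ is strongly metrically regular at $(\bar x,\bar y)$, and $DF$ is
$\kappa$-lower-definite around this point.
\end{enumerate}
They imply the next condition, and are equivalent to it if $\dim\Hs<\infty$.
\begin{enumerate}
\item[(d)] $\gph F$ is locally closed at $(\bar x,\bar y)$, $D_*F$ is
$\kappa$-lower-definite around this point, and
$\bar x\in\liminf_{y\to\bar y}F^{-1}(y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, let $(\bar x,\bar y)=(0,0)$. By Lemma~\ref{lem:max}, condition (a)
is equivalent to $\M{\kappa}$.

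\smallskip\noindent
\underline{(c)$\Rightarrow\M{\kappa}$}: This is Lemma~\ref{lem:key} with
$\gamma=0$.

\smallskip\noindent
\underline{(b)$\Rightarrow\M{\kappa}$}: By Lemma~\ref{lem:max}(i), $F+\rho\Id$
has $\M{0}$ for some $\rho>0$. By \eqref{eq:shift}, $F+(\rho+1)\Id$ has
$\M{1}$, so it is strongly metrically regular by Lemma~\ref{lem:max}(ii). Apply
Lemma~\ref{lem:key} with $\gamma=\rho+1$.

\smallskip\noindent
\underline{$\M{\kappa}\Rightarrow$(b), (c), (d)}: The graph of $F$ is
$\kappa$-monotone in an open neighborhood $W$ of the origin. For
$(x,y)\in\gph F\cap W$, the points $p_k,q_k$ in \eqref{eq:der} eventually lie
in $W$, so $(q_k-p_k)/s_k$ eventually lies in the closed cone
$\{(u,v):\langle u,v\rangle\ge\kappa\|u\|^2\}$. Hence $D_*F$ and $DF$ are
$\kappa$-lower-definite around the origin. By \eqref{eq:shift} and
Lemma~\ref{lem:max}(ii), $F+\Id$ is locally maximal monotone and $F$ is
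strongly metrically regular. This gives (b) and (c). The two remaining parts of
(d) follow from \eqref{eq:smr} and the continuity of $\vartheta$.

\smallskip\noindent
\underline{(d)$\Rightarrow$(c) if $\dim\Hs<\infty$}: Lower-definiteness passes
from $D_*F$ to $DF$. We claim that, for some $L>0$ and some neighborhood
$U\times V$ of the origin,
\begin{equation}\label{eq:lip}
\|x-x'\|\le L\|y-y'\|\quad\text{for all }(x,y),(x',y')\in\gph F\cap(U\times V).
\end{equation}
Otherwise there are $p_k,q_k\to(0,0)$ in $\gph F$ whose differences
$(u_k,v_k)=q_k-p_k$ satisfy $\|u_k\|>k\|v_k\|$. By compactness, a subsequence
of $(u_k,v_k)/\|u_k\|$ converges to some $(u,0)$ with $\|u\|=1$. Then
$0\in D_*F(0,0)(u)$, which forces $0\ge\kappa$, a contradiction. By the
$\liminf$ condition we may shrink $V$ so that $F^{-1}(y)\cap U\ne\emptyset$ for
all $y\in V$. By \eqref{eq:lip}, this set is a single point $\vartheta(y)$ and
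$\vartheta$ is Lipschitz. Thus \eqref{eq:smr} holds.
\end{proof}

\begin{remark}
The proof of (d)$\Rightarrow$(c) does not use the local closedness of $\gph F$,
which can therefore be deleted from (d).
\end{remark}

The restriction on the dimension cannot be deleted, as the familiar curve
$t\mapsto\mathbf 1_{[0,t]}$ in $L^2$ shows.

\begin{example}
Let $\Hs=L^2(0,\infty)$, let $\vartheta(y)$ be the characteristic function of
$[0,\|y\|]$, and let $F=\vartheta^{-1}$. Since
$\|\vartheta(y)-\vartheta(y')\|^2=\bigl|\|y\|-\|y'\|\bigr|$, the function
$\vartheta$ is continuous. Hence $\gph F$ is closed and
$0\in\liminf_{y\to0}F^{-1}(y)$. If $v\in D_*F(x,y)(u)$, then $u$ is a norm
limit of functions supported in intervals that shrink to the point $\|y\|$, so
$u=0$. Thus (d) holds at the origin for every $\kappa>0$. However,
$\|\vartheta(y)\|=\|y\|^{1/2}$, so $\vartheta$ is not Lipschitz near $0$ and
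(c) fails.
\end{example}

\section{Concluding Remarks}

The main difference from \cite{Gar} lies in the use of the integral inequality
for $F+\gamma\Id$. There it is weakened to the bound $1/(\kappa+\gamma)$ on the
modulus of regularity. A perturbation theorem then gives the strong metric
regularity of $F$, the inequality is applied a second time to recover the
modulus $\kappa$, and maximality is quoted from \cite{Mor}. In
Lemma~\ref{lem:key} the inequality is kept whole and the graph is extended at
once. The outcome $\M{\kappa}$ carries the regularity, the modulus and the
maximality of $F$ together, and Lemma~\ref{lem:max} reads them off.

\end{document}
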